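\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}
\newcommand{\LL}{\mathcal L_\lambda}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\title{Curved Fibers and Gauss--Newton Accuracy:\\
Optimal Ridge Caps for Low-Cost Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rhee and Byun showed that persistent level-set curvature forces an
indefinite Hessian and a large Gauss--Newton error in the low-cost set
of a regularized least-squares problem, for all ridge weights below a
cap. In normalized units their cap has order $B_0^2/(1+L)$, where
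$B_0$ is the curvature and $L$ bounds the third derivative. We
determine the best cap up to absolute constants in every dimension.
For one-dimensional fibers it has order $B_0^2$, and no third
derivative is needed. For all other fiber dimensions their order is
optimal. With at least two outputs and two fiber dimensions, an
analytic map shows this in a strong form. Its fibers are uniformly
curved at every point, yet above a fixed multiple of the cap its
relative error is at most $1/4$ on the entire low-cost set. The
worst-case fraction of labels with no indefinite point has order
$\sqrt\lambda/B_0$ for a fixed number of outputs. We also find the
accuracy threshold of a prescribed fiber. It is given by curvature
across all length scales, and the known cap is the contribution of
one scale.
\end{abstract}

\section{Introduction}\label{sec:intro}
An overparameterized least-squares problem has a manifold of exact
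fits. If this manifold bends, the loss is nonconvex near
it~\cite{liuzhubelkin,rebjock}. A ridge penalty adds positive
curvature in every direction. We ask how small the ridge can be while
the Gauss--Newton matrix remains accurate at all points of low cost.

Let $G:\R^p\to\R^n$ be a prediction map whose level sets, or
\emph{fibers}, have dimension $k=p-n\ge1$. Given labels $Y$, a center
$d$, and a weight $\lambda>0$, put
\begin{equation}\label{eq:objective}
 Q(x)=\tfrac12\norm{G(x)-Y}^2+\tfrac\lambda2\norm{x-d}^2,
 \qquad \LL=\{Q\le\lambda/2\}.
\end{equation}
We call $\LL$ the \emph{low-cost set}. The Hessian $H=\nabla^2Q$ is
compared with $P=DG^TDG+\lambda I$ through
\[
 \rho(x)=\sup_{h\ne0}\frac{|h^T(H-P)h|}{h^TPh}.
\]

Rhee and Byun~\cite[Theorem 1]{rb} assume that the fiber curvature
stays comparable to $B_0$ along a section, and that $D^2G$ is
$L$-Lipschitz. Below a cap of order $B_0^2/(1+L)$, they find a
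low-cost point with indefinite $H$ and $\rho\ge15/8$, although all
global minimizers are accurate. Their paper gives no matching example
for the dependence on $L$. We determine how far the cap can be raised.

\begin{enumerate}
\item \textbf{The optimal cap.}
Theorem~\ref{thm:cap} gives the following orders, with absolute
constants.
\[
\begin{array}{l|ccc}
 \text{Forced conclusion}& k=1 & k\ge2,\ n=1 & k\ge2,\ n\ge2\\ \hline
 \text{indefinite Hessian}& B_0^2 & B_0^2/(1+L) & B_0^2/(1+L)\\
 \rho\ge15/8 & B_0^2 & B_0^2 & B_0^2/(1+L)
\end{array}
\]
The improvement for $k=1$ is topological. The last column cannot be
improved even if curvature persists on all of $\R^p$.

\item \textbf{Exceptional labels.}
Above the cap, indefiniteness can fail only for a fraction
$16n\sqrt\lambda/B_0$ of the labels. Theorem~\ref{thm:labels} proves
this without third derivatives and shows that the rate
$\sqrt\lambda/B_0$ is attained.

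\item \textbf{The threshold of a prescribed fiber.}
Fix the manifold of exact fits and let the map vary.
Theorem~\ref{thm:fiber} gives the least ridge that permits accuracy on
all of $\LL$, up to a factor depending only on $k$. No persistence is
assumed. Proposition~\ref{prop:bump} shows that positivity can become
possible at a much smaller ridge than accuracy.
\end{enumerate}

Section~\ref{sec:cap} treats the cap and the exceptional labels.
Section~\ref{sec:chord} develops a chord test, and
Section~\ref{sec:fiber} shows that this test is sharp. The
constructions and remaining proofs are in Appendices A--C.

\section{Regular maps and fiber geometry}\label{sec:setup}
Write $r=G(x)-Y$, $J=DG(x)$, and $E=H-P=\sum_ir_iD^2G_i(x)$. Vectors in
$\ker J$ are \emph{tangent}. Where $J$ is onto, the fiber through $x$
has second fundamental form and curvature
\[
 \II(h,h')=-J^\dagger D^2G[h,h']\quad(h,h'\in\ker J),
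 \qquad B_x=\norm{\II}.
\]
All norms are Euclidean or operator norms. A symmetric bilinear map
attains its norm on the diagonal. The letters $c$ and $K$ denote small
and large positive absolute constants, which may change between
statements. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

Fix $0<M\le1/16$ and $0\le L\le\infty$. A continuous map $G$ is
\emph{$(M,L)$-regular} at $x_0$ if it is $C^2$ near
$U=\overline B(x_0,2)$ and, with $J_0=DG(x_0)$,
\[
 \sigma_n(J_0)\ge1,\qquad \sup_U\norm{D^2G}\le M,\qquad
 \operatorname{Lip}(D^2G|_U)\le L.
\]
On $U$ we then have $\norm{J-J_0}\le1/8$ and $\sigma_n(J)\ge7/8$. Put
$B_0=B_{x_0}\le M$, $\alpha=1/(16\sqrt2)$, and $\beta=1/(32\sqrt2)$.
The center and label are \emph{allowed} if
\[
 \norm{d-x_0}\le\alpha,\qquad Y=G(x_0)+v,\quad\norm v\le\beta/2.
\]
Low-cost points then lie in the interior of $U$ and have
$\norm r\le\sqrt\lambda$. If $\lambda\le1$, a unit $h\perp\ker J$ at
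such a point has $h^THh\ge(7/8)^2-M>0$. One negative direction
therefore makes $H$ indefinite.

\begin{lemma}[Lifting]\label{lem:lift}
Let $N_0=(\ker J_0)^\perp$ and $\overline B(x,\frac87\norm w)\subset U$.
Exactly one $x'\in(x+N_0)\cap U$ has $G(x')=G(x)+w$. It obeys
$\norm{x'-x}\le\frac87\norm w$ and is continuous in $(x,w)$.
\end{lemma}
\begin{proof}
The map $h\mapsto h-J_0^\dagger(G(x+h)-G(x)-w)$ is $\frac18$-Lipschitz
on $N_0\cap(U-x)$. Its value at zero has norm at most $\norm w$. It is
thus a contraction of the ball of radius $\frac87\norm w$ in $N_0$, and
it has no other fixed point. Uniqueness and compactness give continuity.
\end{proof}

For $\norm w\le\beta$, let $y(w)$ be the lift from $x_0$, so that
$G(y(w))=G(x_0)+w$. Call $G$ \emph{persistent} if $B_0>0$ and
\[
 B_0/2\le B_{y(w)}\le2B_0\qquad(\norm w\le\beta).
\]
We use the following case of~\cite[Theorem 1]{rb}. If $G$ is
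$(M,L)$-regular and persistent, the center and label are allowed, and
\begin{equation}\label{eq:rb}
 0<\lambda\le\frac{B_0^2}{2048(1+L)},
\end{equation}
then some point of $\LL$ has indefinite $H$ and $\rho\ge15/8$. To obtain
this case, take $s=\varepsilon=1$, $C=1/2$, and $r=R=3/2$ in their
notation. Each entry of their cap is at least the right side
of~\eqref{eq:rb}. Their theorem covers $\norm v\le\beta$.

The normalization corresponds to measuring parameters in units of the
cost radius $R_0=\sqrt{2C}\varepsilon$ and outputs in units of
$\sigma R_0$, where $\sigma$ is the least singular value of $J_0$. In
the original units, $B_0^2/(1+L)$ has order
$\sigma^2B_0^2\min\{R_0^2,\sigma/L\}$.

Accuracy at minimizers places no limit on the ridge. Global minimizers
exist by coercivity, and they have low cost because $y(v)$ does. As
in~\cite[Section 4]{rb}, stationarity gives $\norm r\le\frac87\lambda$,
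so $\rho\le1/14$ there. The next lemma is a simple form of the block
estimate in the same section.

\begin{lemma}[Reduction to tangents]\label{lem:tangent}
Let $x\in\LL$ and $\gamma\ge0$. If $h^TEh\ge-\gamma\lambda$ for all
unit tangents $h$, then $H\succeq(1-\gamma-\frac1{14})P$. If
$|h^TEh|\le\gamma\lambda$ for all of them, then
$\rho\le\gamma+\frac1{14}$.
\end{lemma}
\begin{proof}
Split any $h$ orthogonally as $h_T+h_N$ with $h_T$ tangent. Then
\[
 |h^TEh-h_T^TEh_T|=|h_N^TE(h+h_T)|
 \le\tfrac87\norm{Jh}\cdot M\sqrt\lambda\cdot2\norm h
 \le\tfrac1{14}h^TPh.
\]
Also $\lambda\norm{h_T}^2\le h^TPh$.
\end{proof}
With $\gamma=1/6$, the two conclusions give $H\succeq\frac34P$ and
$\rho\le1/4$.

\section{The optimal cap under center and label changes}\label{sec:cap}
Fix $k,n,M,L,B_0$, and consider all persistent $(M,L)$-regular maps
with these data. Let $W_{\rm ind}$ be the supremum of those $W\ge0$
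such that $\LL$ contains an indefinite point for every such map, every
allowed center and label, and every $0<\lambda\le W$. Define
$W_{\rm err}$ in the same way, using a point with $\rho\ge15/8$.

\begin{theorem}[Optimal ridge cap]\label{thm:cap}
Let $0<B_0\le M$.
\begin{enumerate}
\item If $k=1$, then $B_0^2/32\le W_{\rm ind}\le B_0^2$. If $k=1$ or
$n=1$, then $B_0^2/32\le W_{\rm err}\le B_0^2$. This includes
$L=\infty$.
\item Let $B_0\le cM$ and $k\ge2$. Then
\[
 \boxed{\frac{B_0^2}{2048(1+L)}\le W_{\rm ind}\le\frac{KB_0^2}{1+L}}.
\]
If also $n\ge2$, the same bounds hold for $W_{\rm err}$.
\item Let $B_0\le cM$, $k,n\ge2$, and $1\le L<\infty$. One
real-analytic map in the class has
\[
 B_0/2\le B_x\le2B_0\qquad\text{for every }x\in\R^p,
\]
and, with $d=x_0$ and $Y=G(x_0)$, has $\rho\le1/4$ on all of $\LL$ for
every $\lambda\ge KB_0^2/L$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
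At $y(w)$ choose a unit tangent $h_w$ with
$\norm{\II(h_w,h_w)}=B_{y(w)}$. Put
$A_w=D^2G(y(w))[h_w,h_w]=-J\,\II(h_w,h_w)$. The residual there is
$w-v$, so
\begin{equation}\label{eq:section}
 \norm{A_w}\ge\tfrac7{16}B_0,\qquad
 h_w^THh_w=\lambda+\langle w-v,A_w\rangle,\qquad h_w^TPh_w=\lambda.
\end{equation}
Moreover $\norm{y(w)-d}\le\frac87\beta+\alpha<1/14$. Thus $y(w)$ has
low cost whenever $\norm{w-v}^2\le\frac23\lambda$.

Let $\lambda\le B_0^2/32$ and $\tau=32\lambda/(7B_0)$. Then
$\tau\le1/112<\beta/2$ and $\tau^2\le\frac{32}{49}\lambda$. Hence
$y(w)$ is defined and has low cost for all $w\in\overline B(v,\tau)$.

If $k=1$, then $h_w$ is unique up to sign and $A_w$ is continuous. The
map
\[
 w\longmapsto v-2\lambda A_w/\norm{A_w}^2
\]
sends $\overline B(v,\tau)$ into itself. Brouwer's theorem gives a
fixed point. There $h_w^THh_w=-\lambda$, so $H$ is indefinite and
$\rho\ge2$. If $n=1$, take $w=v+\tau$. Then $|(w-v)A_w|\ge2\lambda$,
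and again $\rho\ge2$.

For the upper bounds, write $x=(t,z)\in\R^k\times\R^n$ and take
$G=z+\frac12B_0t_1^2e_1$ with $x_0=0$. This map is $(M,0)$-regular,
and its curvature equals $B_0$ on the section $t=0$. On $\LL$ it has
$\rho\le\norm E/\lambda\le B_0/\sqrt\lambda$. So both caps are at most
$B_0^2$ in every dimension.
\end{proof}

Parts 2 and 3 are proved in Appendix~\ref{app:examples}. The fixed
point exists because a nonvanishing vector field on a ball must point
directly inward somewhere on the boundary. When $k\ge2$, the curvature
tensor has more than $n$ components, and this obstruction disappears.
With one output, the tensor can pass from negative to positive through
a saddle, so that its sign follows the residual. With more outputs, it
can stay nearly orthogonal to the residual.

Both mechanisms must be centered at a particular label. The next
result measures how many labels they can serve at once. Call an allowed
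$v$ \emph{exceptional} at $\lambda$ if, for some allowed center, $\LL$
has no indefinite point. Fractions refer to volume in
$\overline B(0,\beta/2)$.

\begin{theorem}[Exceptional labels]\label{thm:labels}
\leavevmode
\begin{enumerate}
\item For every persistent $(M,\infty)$-regular map and every
$\lambda>0$, the exceptional labels lie in a closed set of fraction at
most $16n\sqrt\lambda/B_0$.
\item Let $k\ge2$, $0<B_0\le cM$, $0<L<\infty$, and
$KB_0^2/L\le\lambda\le B_0^2$. Some persistent $(M,L)$-regular map with
this $B_0$ has $H\succeq\frac34P$ on $\LL$ for all allowed centers and
a fraction at least $c\sqrt\lambda/B_0$ of the labels.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:labels}.

\section{A chord test for positivity and accuracy}\label{sec:chord}
A short bend of the exact-fit manifold can disappear on nearby fibers.
A long bend cannot. Curvature at one point does not distinguish these
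cases, so we measure bending by the distance from a chord midpoint to
the manifold. Set
\[
 S=\{x\in U:G(x)=Y\},\qquad \mu(a)=\min\{Ma^2,La^3\}\quad(a>0).
\]

\begin{theorem}[Chord test]\label{thm:chord}
Let $G$ be $(M,L)$-regular, let the center and label be allowed, and
let $0<\lambda\le1/5$. Suppose $y\pm\ell e\in S\cap\overline B(d,1/5)$,
where $\norm e=1$ and $\ell>0$. For every $0<a\le\sqrt\lambda/8$:
\begin{enumerate}
\item If $H\succeq0$ on $\LL$, then
$\dist(y,S)\le\lambda\ell^2/a+2M\ell a$.
\item If $\rho\le2$ on $\LL$, then
$\dist(y,S)\le30\lambda\ell^2/a+14\mu(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case 2, replace $\lambda$ by $5\lambda$ for the rest of the proof.
In both cases put
\[
 V(x)=\sqrt{2Q(x)/\lambda}=\|(r/\sqrt\lambda,\ x-d)\|.
\]
The set $\{V\le2/5\}$ lies in the original low-cost set. In case 2,
unit tangents there have $|h^TEh|\le2\lambda/5$, so
Lemma~\ref{lem:tangent} gives $\rho\le1/2$ for the new weight. In both
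cases $H\succeq0$ on $\{V\le2/5\}$, $\lambda\le1$, and
$a\le\sqrt\lambda/8$.

\emph{The chord has low cost.}
On the chord, $\norm r\le M\ell^2/2\le1/800$. Lemma~\ref{lem:lift}
with $w=-r$ moves it to a path in $S$ with the same endpoints. On this
path $V\le1/5+1/700<1/4$. Join $y-\ell e$ to each point of the path by
a segment. The path parameters whose segments lie in $\{V\le1/4\}$
form a nonempty closed set. This set is also open. Indeed, a nearby
segment lies in $\{V\le2/5\}$, so $Q$ is convex on it and is largest
at an endpoint. Hence the chord lies in $\{V\le1/4\}$. Convexity then
gives $V\le1/5$ on it.

\emph{Translated chords.}
Put $\Delta=G(y)-Y$. Lemma~\ref{lem:lift} gives
$\dist(y,S)\le\frac87\norm\Delta$, and we may assume $\Delta\ne0$. For
$|s|\le\ell$ and $|u|\le1$, define
\[
 w=a\,DG(y)^\dagger\Delta/\norm\Delta,\qquad r(s,u)=G(y+se+uw)-Y.
\]
Since $\norm w\le\frac87a$, this rectangle lies in
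$U\cap\overline B(y,1)$, and
\begin{equation}\label{eq:rectangle}
 \norm{\partial_ur-a\Delta/\norm\Delta}\le a/14,\qquad
 \norm{\partial_s\partial_ur}\le\tfrac87Ma.
\end{equation}
Moving off the chord changes $V$ by at most
$\frac18\sqrt{(15/14)^2+(8/7)^2}<1/5$. So the rectangle lies in
$\{V\le2/5\}$, and
\begin{equation}\label{eq:Gamma}
\begin{split}
 \Gamma(u)&:=\norm{r(\ell,u)}^2+\norm{r(-\ell,u)}^2-2\norm{r(0,u)}^2\\
 &=2\int_{-\ell}^{\ell}(\ell-|s|)(e^THe-\lambda)\,ds\ \ge\ -2\lambda\ell^2.
\end{split}
\end{equation}

\emph{Case 1.}
Let $q(s)=r(s,1)-r(s,0)$. By~\eqref{eq:rectangle},
$\norm q\le\frac{15}{14}a$, $\norm{q'}\le\frac87Ma$, and
$\langle q(0),\Delta\rangle\ge\frac{13}{14}a\norm\Delta$. Therefore
\[
 \Gamma(1)=\norm{q(\ell)}^2+\norm{q(-\ell)}^2-2\norm{\Delta+q(0)}^2
 \le5M\ell a^2-\tfrac{26}7a\norm\Delta.
\]
Together with~\eqref{eq:Gamma}, this proves the first bound.

\emph{Case 2.}
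Put $I(u)=\int_{-\ell}^\ell(\ell-|s|)\norm{\partial_sr}^2ds$. Since
$e^TPe=\norm{\partial_sr}^2+\lambda$ and $\rho\le1/2$,
\[
 I(u)-\lambda\ell^2\le\Gamma(u)\le3I(u)+\lambda\ell^2.
\]
Now $\Gamma(0)=-2\norm\Delta^2$, so $I(0)\le\lambda\ell^2$.
Equation~\eqref{eq:rectangle} gives
$\sqrt{I(u)}\le\sqrt{I(0)}+\sqrt\lambda\,\ell/112$. Hence
$|\Gamma|\le5\lambda\ell^2$ on $[-1,1]$.

In the definition of $\Gamma$, replace each of the three residuals by
its quadratic Taylor polynomial at $u=0$. Call the resulting quartic
$\widetilde\Gamma$. Each replacement has error at most
$\min\{M\norm w^2,L\norm w^3/6\}\le\frac43\mu(a)$, and
$\mu(a)\le a/128$. Each residual has norm at most
$\norm\Delta+\frac{15}{14}a$. Thus
\[
 \sup_{[-1,1]}|\widetilde\Gamma|
 \le5\lambda\ell^2+12\mu(a)(\norm\Delta+a),\qquad
 \widetilde\Gamma'(0)=-4a\norm\Delta.
\]
Every polynomial $g$ of degree at most four satisfies
\[
 g'(0)=\tfrac43\bigl(g(\tfrac12)-g(-\tfrac12)\bigr)
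       -\tfrac16\bigl(g(1)-g(-1)\bigr).
\]
It follows that
$4a\norm\Delta\le15\lambda\ell^2+36\mu(a)(\norm\Delta+a)$. Since
$36\mu(a)\le a$, we obtain
$\norm\Delta\le5\lambda\ell^2/a+12\mu(a)$. Restoring the original
weight proves the second bound.
\end{proof}

For $L=\infty$, optimizing $a$ bounds $\dist(y,S)$ in the two cases by
\[
 K\bigl((M\lambda)^{1/2}\ell^{3/2}+\sqrt\lambda\,\ell^2\bigr)
 \qquad\text{and}\qquad
 K\bigl(M^{1/3}\lambda^{2/3}\ell^{4/3}+\sqrt\lambda\,\ell^2\bigr).
\]
The next section gives a converse to the second test and an example
attaining the first.

\section{The ridge threshold of a prescribed fiber}\label{sec:fiber}
Let $f:\R^k\to\R^n$ be smooth, nonzero, and supported in
$\overline B(0,1/16)$. Take $x_0=d=(0,f(0))$ and $Y=0$. A
\emph{realization} of $f$ is an $(M,L)$-regular map for which $S$ is
the part of the graph of $f$ in $U$. For $1\le L\le\infty$, define
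\begin{gather*}
 \omega(\ell)=\sup_{t,\ \norm h\le\ell}\norm{f(t+h)+f(t-h)-2f(t)},
 \qquad\kappa(\ell)=\omega(\ell)/\ell^2,\\
 Z(\ell)=\mu^{-1}(\omega(\ell))
 =\max\bigl\{(\omega(\ell)/M)^{1/2},\ (\omega(\ell)/L)^{1/3}\bigr\}.
\end{gather*}
Thus $\kappa(\ell)$ is the curvature seen at scale $\ell$. In the
construction, $Z(\ell)$ sets the residual size at which bends of that
scale are removed. Put
\begin{equation}\label{eq:Lambda}
 \boxed{\Lambda_f=\sup_{0<\ell\le1/16}
 \kappa(\ell)\min\{\kappa(\ell),Z(\ell)\}}.
\end{equation}

\begin{theorem}[Fiber threshold]\label{thm:fiber}
Let $1\le L\le\infty$, $\norm{D^2f}\le cM$, and $\norm{D^3f}\le cL$.
\begin{enumerate}
\item If $0<\lambda\le c\Lambda_f$, every realization of $f$ has a
low-cost point with $\rho>2$.
\item One smooth realization has $\rho\le1/4$ on all of $\LL$ for every
$\lambda\ge K_k\Lambda_f$. The constant $K_k$ depends only on $k$.
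\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fiber}. To compare with
\eqref{eq:rb}, let $b=\sup\norm{D^2f}$ and $L<\infty$. At the single
scale $\ell=b/L$, Taylor's formula gives $2b/3\le\kappa(\ell)\le b$.
That scale contributes a term of order $b^2/L$ to~\eqref{eq:Lambda}.
Longer scales supply the rest of the threshold, and always
$\Lambda_f\le b^2$.

The witness in~\cite{rb} is both indefinite and inaccurate. For a
prescribed fiber, these properties can be forced on very different
ridge intervals. Fix a smooth $\chi_0:\R\to[0,1]$ that is supported in
$[-1,1]$ and equals one near zero.

\begin{proposition}[Two thresholds for one bump]\label{prop:bump}
Let $L=\infty$, $0<b\le cM$, $0<\eta\le\sqrt{bM}$, and
$f(t)=b\eta^2\chi_0(\norm t/\eta)e_1$. Every realization has a low-cost
indefinite point if $\lambda\le cb^2\eta/M$. One realization has
$H\succeq\frac34P$ on $\LL$ for every $\lambda\ge Kb^2\eta/M$. The
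accuracy threshold is
\[
 \Lambda_f\asymp\frac{b^2\eta}{M}\sqrt{\frac Mb}.
\]
\end{proposition}
The ratio of the thresholds diverges as $b/M\to0$. The proof is in
Appendix~\ref{app:bump}.

\section{Related work and scope}\label{sec:related}
The objective, the persistence condition, and the bound~\eqref{eq:rb}
are due to Rhee and Byun~\cite{rb}. Their Appendix B.3 contains the
two closest examples. In one, a contraction along the section produces
an indefinite point for a particular map with $k=1$. The Brouwer
argument extends that idea to every persistent $C^2$ map with $k=1$.
In the other, $G$ is affine near the whole low-cost set and
persistence fails. The examples in Theorems~\ref{thm:cap}
and~\ref{thm:labels} satisfy persistence.

Nonconvexity near curved solution sets is discussed by Liu, Zhu, and
Belkin~\cite{liuzhubelkin} and by Rebjock and Boumal~\cite{rebjock}.
In the other direction, Milne~\cite{milne} and Kharel et
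al.~\cite{kharel} obtain positivity when the ridge dominates the
residual term. The bound $\norm E\le M\sqrt\lambda$ gives this for
$\lambda>M^2$. Our examples remain positive or accurate at arbitrarily
smaller ridges. Chavent~\cite{chavent} studies well-posedness through
the curvature of the attainable set in output space. The curvature
used here belongs to fibers in parameter space.

Several tools are borrowed. Chord distances define the convexity
defect of Attali, Lieutier, and Salinas~\cite{attali}, which Berenfeld
et al.~\cite{berenfeld} relate to reach. The open-and-closed step in
Theorem~\ref{thm:chord} is the classical Tietze--Nakajima argument for
passing from local to global convexity. Small normal oscillations go
back to Nash~\cite{nash}. Appendix~\ref{app:fiber} uses the link
between moduli of smoothness and smooth approximation~\cite{johnen},
and assembles the approximants as in the trace method of
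interpolation theory~\cite{bergh}. To our knowledge, the resulting
ridge thresholds and their dependence on dimension are new.

Constants are not optimized. The improved caps use labels in half of
the persistence ball. A factor of order $n$ separates the two bounds
in Theorem~\ref{thm:labels}. Theorem~\ref{thm:fiber} concerns
compactly supported graphs whose derivatives lie a fixed factor inside
the bounds $M$ and $L$. We determine the indefiniteness threshold of a
prescribed fiber only for the bumps of Proposition~\ref{prop:bump}.
The extremal maps are constructed for this purpose, and no claim is
made about a particular network architecture.

\section{Conclusion}
The cap of Rhee and Byun has the best possible order when fibers have
dimension at least two. For curves, a topological argument removes the
third derivative. In all dimensions, the labels without an indefinite
point have fraction at most $16n\sqrt\lambda/B_0$. When the exact-fit
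manifold is known, its second differences across scales determine how
small a ridge can support Gauss--Newton accuracy on the whole low-cost
set.

\appendix
\section{Examples with persistent curvature}\label{app:examples}
We prove parts 2 and 3 of Theorem~\ref{thm:cap}. The lower bounds
are~\eqref{eq:rb}. For $L\le1$, the quadratic map in part 1 gives the
upper bounds. The case $L=\infty$ follows by letting $L$ grow. It
remains to treat $1\le L<\infty$.

\subsection{Rescaling a profile}
Write $x=(t,z)$ and $h=(h_t,h_z)$ in $\R^k\times\R^n$. A
\emph{profile} is a smooth map $\phi(t,\zeta)\in\R^n$ on
$\R^k\times\R^n$ with $\norm{D_t^2\phi(0)}=1$ and with derivatives of
orders one to three bounded by an absolute constant.

\begin{lemma}[Rescaling]\label{lem:profile}
There are absolute $\theta_0,K_1>0$ with the following property. Let
$\phi$ be a profile, $0<B_0\le cM$, and $0<\theta\le\theta_0$. For some
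$\eta\in[\theta/(4B_0),\theta/B_0]$, the map
\[
 G(x)=2z+\theta\eta\,\phi(x/\eta)
\]
is $(M,K_1B_0^2/\theta)$-regular at $x_0=0$ and has curvature exactly
$B_0$ there. At every $x\in\R^p$,
\begin{equation}\label{eq:profileB}
 B_x/B_0=\norm{D_t^2\phi(x/\eta)}+O(\theta).
\end{equation}
For each allowed label and each unit tangent $h$ at $x\in U$,
\begin{equation}\label{eq:profileE}
 h^TEh=\theta\bigl\langle(2z-v)/\eta,\
 D_t^2\phi(x/\eta)[h_t,h_t]\bigr\rangle+O(\theta).
\end{equation}
\end{lemma}
\begin{proof}
For any $\eta>0$ we have $J=(0,2I)+O(\theta)$. The singular values of
$J$ are $2+O(\theta)$. Its kernel is a graph over $\R^k$, and unit
tangents have $h_z=O(\theta)$. Hence
\begin{equation}\label{eq:profileD}
 D^2G[h,h]=\frac\theta\eta\bigl(D_t^2\phi[h_t,h_t]+O(\theta)\bigr),
 \qquad
 B_x=\frac\theta{2\eta}\bigl(\norm{D_t^2\phi}+O(\theta)\bigr).
\end{equation}
Changing $\eta$ dilates the fibers, so $\eta B_{x_0}$ does not depend
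on $\eta$. Choose $\eta$ to make $B_{x_0}=B_0$. Then
$\theta/\eta=2B_0(1+O(\theta))$. This gives the range of $\eta$
and~\eqref{eq:profileB}. It also gives $\norm{D^2G}\le KB_0\le M$ and
$\norm{D^3G}\le K_1B_0^2/\theta$. Finally, $r=2z-v+O(\theta)$ is
bounded on $U$, and $\theta/\eta\le1$. Pairing $r$
with~\eqref{eq:profileD} proves~\eqref{eq:profileE}.
\end{proof}

In the next two subsections take $\theta=K_1B_0^2/L$, $d=0$, and
$v=0$. The condition $B_0\le cM$ ensures $\theta\le\theta_0$.

\subsection{Curvature whose sign follows the residual}\label{app:saddle}
Let $k\ge2$. For $(t,s)\in\R^k\times\R$, put
\[
 q=\sqrt{1+\norm t^2},\qquad R=\sqrt{1+\norm t^2+s^2},\qquad
 \psi(t,s)=\frac{sq}R+\frac{t_1t_2}{R^2}.
\]
The $j$th derivatives of $s/R$ and $t_1t_2/R^2$ are $O(R^{-j})$ for
$j\le3$. Also $q\le R$, and the derivatives of $q$ of orders one to
three are bounded. The same derivatives of $\psi$ are therefore
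bounded, and $D_t^2\psi=(s/R)D^2q+O(1/R)$. Since $q$ is convex,
\[
 sD_t^2\psi(t,s)\succeq-KI.
\]
At $t=0$, with $m=s/\sqrt{1+s^2}$, differentiation gives
\[
 D_t\psi=0,\qquad D_t^2\psi=m^3I+(1-m^2)(e_1e_2^T+e_2e_1^T).
\]
This matrix has norm $|m|^3+1-m^2\in[23/27,1]$, with value one at
$s=0$.

For $T\ge1$ define
\begin{equation}\label{eq:phiT}
 \phi_T(t,\zeta)=\psi\bigl(t,T\sin(\zeta_1/T)\bigr)e_1.
\end{equation}
This is a profile, uniformly in $T$. The rescaled map has
$\ker J_0=\R^k\times\{0\}$, so its section lies in $\{t=0\}$.
By~\eqref{eq:profileB} it is persistent for small $\theta$. If $j$ is
an integer and $|\zeta_1-2\pi jT|\le T$, then $\zeta_1-2\pi jT$ is
$T\sin(\zeta_1/T)$ times a factor in $[1,2]$. Thus
\begin{equation}\label{eq:onesided}
 (\zeta_1-2\pi jT)\,D_t^2\langle e_1,\phi_T\rangle\succeq-KI
 \qquad(|\zeta_1-2\pi jT|\le T).
\end{equation}

Take $T=\max\{1,8B_0/\theta\}$. Then $|z_1|/\eta\le T$ on $U$.
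Equations~\eqref{eq:profileE} and~\eqref{eq:onesided}, with $j=0$,
give $h^TEh\ge-K\theta$ for all unit tangents on $U$. By
Lemma~\ref{lem:tangent}, $H\succeq\frac34P$ on $\LL$ whenever
$\lambda\ge6K\theta$. This proves the upper bound on $W_{\rm ind}$.

\subsection{Curvature orthogonal to the residual}
Let $k,n\ge2$. Identify the span of the first two outputs with
$\mathbb C$, and set
\[
 u(t)=e^{it_1}\bigl(e^{-i\pi/4}+\tfrac12\cos(\sqrt3\,t_2)\bigr).
\]
We claim that every unit vector $\xi$ in this plane satisfies
\begin{equation}\label{eq:waves}
 0.378\le\norm{D^2\langle\xi,u\rangle(t)}\le3/2\qquad(t\in\R^k).
\end{equation}
Write $\xi=e^{i\gamma}$. In the first two coordinates of $\R^k$, put
$\nu_0=(1,0)$ and $\nu_\pm=(1,\pm\sqrt3)/2$. With
$\vartheta_0=t_1-\gamma-\pi/4$ and
$\vartheta_\pm=t_1-\gamma\pm\sqrt3\,t_2$, the Hessian
in~\eqref{eq:waves} is
\[
 A=-\sum_{j\in\{0,+,-\}}\cos\vartheta_j\,\nu_j\nu_j^T.
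\]
The upper bound follows from $\sum_j\nu_j\nu_j^T\preceq\frac32I$. For
the lower bound, use $\vartheta_++\vartheta_-=2\vartheta_0+\pi/2$ to
write
\[
 \sum_j\cos^2\vartheta_j
 =\tfrac32+\tfrac12\cos2\vartheta_0
  -\sin2\vartheta_0\cos(\vartheta_+-\vartheta_-)
 \ge\tfrac12(3-\sqrt5).
\]
The matrix $A$ has rank at most two, and
$\langle\nu_i,\nu_j\rangle^2=1/4$ for $i\ne j$. Hence
\[
 \norm A^2\ge\tfrac12\norm A_F^2
 =\tfrac38\sum_j\cos^2\vartheta_j
  +\tfrac18\Bigl(\sum_j\cos\vartheta_j\Bigr)^2
 \ge\tfrac3{16}(3-\sqrt5)>0.378^2.
\]

For $\zeta\in\R^n$, let $\Pi(\zeta)=I-\zeta\zeta^T/(1+\norm\zeta^2)$.
This symmetric matrix has norm at most one and bounded derivatives of
orders one to three. It fixes a unit vector of the plane $\mathbb C$,
because that plane meets $\zeta^\perp$ nontrivially.
By~\eqref{eq:waves},
\[
 0.378\le\norm{\Pi(\zeta)D^2u(t)}\le3/2\qquad\text{for all }t,\zeta.
\]
At $t=0$ and $\zeta=se_1$, this norm equals $3/2$ for $s=0$. As
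$s\to\infty$, it tends to $\norm{D^2\operatorname{Im}u(0)}=1/\sqrt2$.
It therefore equals $0.753$ at some absolute $s_*>0$. Then
\[
 \phi(t,\zeta)=\Pi(\zeta+s_*e_1)u(t)/0.753
\]
is a real-analytic profile with $0.501\le\norm{D_t^2\phi}\le1.993$
everywhere. For small $\theta$, \eqref{eq:profileB} gives
$B_0/2\le B_x\le2B_0$ on $\R^p$.

Finally, $\Pi(\zeta)\zeta=\zeta/(1+\norm\zeta^2)$, so
$\norm{\Pi(\zeta+s_*e_1)\zeta}\le\frac12+s_*$. The inner product
in~\eqref{eq:profileE} is thus bounded, and $|h^TEh|\le K\theta$ for
all unit tangents on $U$. Lemma~\ref{lem:tangent} gives $\rho\le1/4$
on $\LL$ whenever $\lambda\ge6K\theta$. This proves part 3 and the
upper bound on $W_{\rm err}$.\qed

\section{Exceptional labels}\label{app:labels}
We prove Theorem~\ref{thm:labels}.

\paragraph{The upper bound.}
We may assume $16n\sqrt\lambda\le B_0$. Put $\varrho=\sqrt\lambda/3$
and $\tau=32\lambda/(7B_0)$, and take $A_w$ from~\eqref{eq:section}.
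Let $X$ consist of the allowed $v$ such that
\[
 \langle v-w,A_w\rangle\le2\lambda\qquad
 \text{whenever }\norm w\le\beta\text{ and }\norm{w-v}<2\varrho.
\]
The set $X$ is closed. If an allowed $v$ is not in $X$, then
\eqref{eq:section} gives a low-cost indefinite point for every allowed
center. So $X$ contains all exceptional labels.

Let $D$ be an open ball of radius $\varrho$, and let $\mathcal C$ be
the convex hull of $X\cap D$. For each $w\in\mathcal C$, the displayed
inequality holds for all $v\in X\cap D$, hence for all
$v\in\mathcal C$. Thus every point of $\mathcal C$ is within $\tau$ of
its boundary. The inner parallel sets of $\mathcal C$ are convex
subsets of $D$, so their surface areas are at most that of $D$. The
coarea formula gives
\[
 |X\cap D|\le|\mathcal C|\le\tau\operatorname{area}(\partial D)
 =(n\tau/\varrho)|D|.
\]
Integrating over the center of $D$ yields
$|X|\le(n\tau/\varrho)\,|\overline B(0,\beta/2+\varrho)|$. Since
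$n\sqrt\lambda\le1/256$, we have
$(1+2\varrho/\beta)^n\le e^{1/8}\le8/7$. The fraction occupied by $X$
is at most $\frac87\cdot\frac{96}7\,n\sqrt\lambda/B_0$, which is below
$16n\sqrt\lambda/B_0$.

\paragraph{The matching example.}
Let $c_1>0$ be a small absolute constant. Apply
Lemma~\ref{lem:profile} to~\eqref{eq:phiT} with
\[
 \theta=c_1\lambda,\qquad T=4B_0/(c_1\sqrt\lambda)\ge1.
\]
The map is persistent by Appendix~\ref{app:saddle}. It is
$(M,L)$-regular if $\lambda\ge K_1B_0^2/(c_1L)$. Also
$\eta\le c_1\sqrt\lambda$ and $\eta T\ge\sqrt\lambda$.

Consider a label with $|v_1-4\pi j\eta T|\le\eta$ for some integer
$j$. At a low-cost point, for any allowed center,
\[
 |2z_1-4\pi j\eta T|\le\sqrt\lambda+O(\theta)+\eta\le2\sqrt\lambda.
\]
So $\zeta_1=z_1/\eta$ lies in the range of~\eqref{eq:onesided}.
Moreover $(2z_1-v_1)/\eta=2(\zeta_1-2\pi jT)+O(1)$.
Equation~\eqref{eq:profileE} gives $h^TEh\ge-K\theta\ge-\lambda/6$ for
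unit tangents. Hence $H\succeq\frac34P$ on $\LL$.

For a uniform label, the density of $v_1$ is even and nonincreasing on
$[0,\infty)$. The initial interval of length $\eta$ in each positive
period of length $4\pi\eta T$ carries at least a share $1/(4\pi T)$ of
that period's mass. These labels and their reflections therefore have
fraction at least $c_1\sqrt\lambda/(16\pi B_0)$.\qed

\section{Prescribed fibers}
\subsection{Proof of the fiber threshold}\label{app:fiber}
We prove Theorem~\ref{thm:fiber}. The support and second-derivative
bounds make $f$ $1/256$-Lipschitz. They also give $0<\Lambda_f\le M^2$.

\paragraph{Every realization obeys the threshold.}
Suppose $\lambda\le\Lambda_f$ and a realization has $\rho\le2$ on
$\LL$. Let $\norm h\le\ell\le1/16$, and suppose the second difference
$f(t+h)+f(t-h)-2f(t)$ is nonzero. Then $\norm{t\pm h}\le3/16$, so the
graph points over $t\pm h$ lie in $\overline B(d,1/5)$. Their chord has
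half-length at most $\sqrt2\,\ell$. The distance from a point to the
graph is at least half its vertical distance. The midpoint's distance
to $S$ is therefore at least one quarter of the norm of the second
difference. Theorem~\ref{thm:chord} gives
\[
 \omega(\ell)\le240\lambda\ell^2/a+56\mu(a)
 \qquad(0<a\le\sqrt\lambda/8).
\]
Take $a=\min\{\sqrt\lambda/8,Z(\ell)/11\}$. Then
$\mu(a)\le\omega(\ell)/121$, so $\kappa(\ell)\le480\lambda/a$. Thus
$\kappa(\ell)\le3840\sqrt\lambda$ or
$\kappa(\ell)Z(\ell)\le5280\lambda$. It follows that
$\Lambda_f\le3840^2\lambda$, which proves part 1.

\paragraph{Smoother graphs for larger residuals.}
Write $\nu=\Lambda_f$. For $0<a\le\sqrt\nu$ and $0<\ell\le1/16$,
\begin{equation}\label{eq:budget}
 \omega(\ell)\le\max\{\nu\ell^2/a,\ \mu(a)\}.
\end{equation}
Indeed, if $\omega(\ell)>\mu(a)$, then $Z(\ell)>a$. The definition of
$\nu$ gives $\kappa(\ell)\le\sqrt\nu$ or $\kappa(\ell)\le\nu/Z(\ell)$.
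Both imply $\kappa(\ell)\le\nu/a$.

Put $a_j=2^{-j}\sqrt\nu$ and choose $N\ge1$ with $Ma_N\le\nu$. Define
$\ell_j>0$ by $\nu\ell_j^2/a_j=\mu(a_j)$. Then
$\ell_j^2\le M\sqrt\nu\le M^2$, so~\eqref{eq:budget} applies and gives
\[
 \omega(\ell_j)\le\mu(a_j),\qquad\kappa(\ell_j)\le\nu/a_j.
\]
Fix a smooth even probability density $\varphi$ supported in the unit
ball of $\R^k$. Let $f_j(t)=\int f(t-\ell_ju)\varphi(u)\,du$ for
$0\le j<N$, and let $f_N=f$. Each $f_j$ inherits the derivative bounds
of $f$. The kernels $\varphi$ and $D^2\varphi$ are even, and
$D^2\varphi$ has integral zero. So $f_j-f$ and $D^2f_j$ are integrals
of second differences of $f$. This yields
\begin{equation}\label{eq:approx}
 \norm{f_j-f}\le\mu(a_j)/2,\qquad\norm{D^2f_j}\le K_k\nu/a_j
 \qquad(0\le j\le N).
\end{equation}
The case $j=N$ follows from the choice of $N$.

Set $g_j=f_j-f_{j+1}$ and $m_j=\min\{M,La_j\}$ for $j<N$. Then
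$\norm{g_j}\le m_ja_j^2$, $\norm{D^2g_j}\le M$, and
$\norm{D^3g_j}\le L$. A central second difference with step $a_j$ gives
$\norm{D^2g_j}\le4m_j+La_j/3$. Thus $\norm{D^2g_j}\le5m_j$. A central
first difference then gives $\norm{Dg_j}\le4m_ja_j$. In summary,
\begin{equation}\label{eq:increments}
 \norm{D^lg_j}\le5m_ja_j^{2-l}\qquad(l=0,1,2).
\end{equation}

\paragraph{Assembling the map.}
Let $c$ be the small constant in the hypotheses on $f$. Fix a smooth
radial $\chi:\R^n\to[0,1]$ that vanishes for $\norm r\le1$ and equals
one for $\norm r\ge2$. Its first three derivatives have absolute
bounds. Define
\[
 F(t,r)=r+f(t)+\sum_{j=0}^{N-1}\chi(cr/a_j)\,g_j(t).
\]
We have $F=r+f$ for $c\norm r\le a_{N-1}$, and $F=r+f_0$ for
$c\norm r\ge2a_0$. On the shell $a_j\le c\norm r\le2a_j$,
\[
 F-r=f_{j+1}+\chi(cr/a_j)g_j.
\]
This is a convex combination of $f_j$ and $f_{j+1}$, so pure
$t$-derivatives of $F$ inherit the bounds on $f$.
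By~\eqref{eq:increments}, a derivative of $F-r$ of total order $i\le3$
that involves $r$ is at most $Kc\,m_ja_j^{2-i}$. With $K$ independent
of $c$, we obtain
\[
 \norm{D_tF}\le1,\quad\norm{D_rF-I}\le Kc,\quad
 \norm{D^2F}\le KcM,\quad\norm{D^3F}\le KcL.
\]
For small $c$, the map $(t,r)\mapsto(t,F(t,r))$ is a smooth
diffeomorphism of $\R^p$, and it and its inverse have derivatives of
absolutely bounded norm. Define $G$ by $G(t,F(t,r))=r$.
Differentiating the inverse gives
\[
 \norm{D^2G}\le KcM\le M,\qquad\norm{D^3G}\le K(cL+c^2M^2)\le L.
\]
The zero set of $G$ is the graph of $f$, and $J_0=(-Df(0),I)$. So $G$
is a realization.

\paragraph{Accuracy.}
The fiber with residual $r$ is the graph of $F(\cdot,r)$. Differentiate
$G(t,F(t,r))=r$ twice in $t$. For a tangent $h=(h_t,h_z)$ this gives
\begin{equation}\label{eq:graphE}
 h^TEh=-\bigl\langle r,(D_rF)^{-1}D_t^2F[h_t,h_t]\bigr\rangle.
\end{equation}
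Now fix $c$ and allow $K_k$ to increase. By~\eqref{eq:approx},
$\norm r\norm{D_t^2F}\le K_k\nu$ on the inner region and on every
shell. On the outer region this product is at most
$K_k\sqrt\nu\norm r$. Unit tangents at low-cost points thus have
$|h^TEh|\le K_k(\nu+\sqrt{\nu\lambda})$. This is at most $\lambda/6$
once $\lambda/\nu$ exceeds a constant depending only on $k$.
Lemma~\ref{lem:tangent} completes the proof.\qed

\subsection{Proof for the bump}\label{app:bump}
We prove Proposition~\ref{prop:bump}. The bump has
$\omega(\ell)\le Kb\min\{\ell,\eta\}^2$ and $\omega(\eta)\ge2b\eta^2$.
Since $\eta\sqrt{b/M}\le b$, formula~\eqref{eq:Lambda} gives
$\Lambda_f\asymp b\eta\sqrt{b/M}$, as claimed.

Suppose $\lambda\le1/5$ and a realization has $H\succeq0$ on $\LL$. The
chord with endpoints $(\pm\eta e_1,0)$ has its midpoint at distance at
least $b\eta^2/2$ from $S$. Apply part 1 of Theorem~\ref{thm:chord}
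with $a=\min\{\sqrt\lambda/8,b\eta/(8M)\}$. It gives $\lambda\ge ab/4$.
Since $\eta\le M$, either value of $a$ implies
$\lambda\ge b^2\eta/(1024M)$. Every smaller ridge forces an indefinite
point.

For the converse, let $\gamma=c_1M$ with $c_1>0$ small and absolute.
For $(t,s)\in\R^k\times\R$, set
\[
 R=\sqrt{\eta^2+\norm t^2+s^2},\qquad
 F(t,s)=s-\gamma sR+b\eta^2\chi_0(\norm t/\eta)\chi_0(s/\eta).
\]
On $\{\norm t\le3,\ |s|\le4\}$, the function $F-s$ has $C^2$ norm
$O(\gamma+b)$. For small $c_1$ and $c$, the equation
$F(t,G_1(t,z))=z_1$ defines $G_1$ near $U$, with $\norm{D^2G_1}\le M$.
Put $G_i=z_i$ for $i\ge2$, and extend $G$ continuously. We have
$F(t,0)e_1=f(t)$ and $DF(0,0)=(0,1-\gamma\eta)$. Hence $G$ is a
realization.

As in~\eqref{eq:graphE}, a tangent has
$h^TEh=-sD_t^2F[h_t,h_t]/\partial_sF$, where $s=G_1$ and
$\partial_sF\ge1/2$. Also $D_t^2R\succeq\eta^2R^{-3}I$. Outside the
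support of the cutoff term, $-sD_t^2F\succeq0$. On that support,
$R\le\sqrt3\,\eta$, so
\[
 -sD_t^2F\succeq\Bigl(\frac{\gamma s^2}{6\eta}-Kb|s|\Bigr)I
 \succeq-\frac{3K^2b^2\eta}{2\gamma}I.
\]
Lemma~\ref{lem:tangent} gives $H\succeq\frac34P$ on $\LL$ once
$\lambda$ exceeds an absolute multiple of $b^2\eta/M$.\qed

\end{document}
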